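# A Short Proof of the Affine Invariance of the RLT Relaxation for Nonconvex Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek (1995) proved that a nonsingular affine change of variables in a linearly constrained quadratic program leaves the value of its first-level Reformulation-Linearization Technique (RLT) relaxation unchanged, transforms optimal primal solutions by an explicit formula, and preserves optimal dual solutions. We prove this entire statement from one observation: two affine functions of the lifted variables are identical if they agree wherever the product variables equal the products they represent. The proof uses no optimality conditions and no duality theorem, and it never computes a coefficient of the transformed problem. It extends to linearizations of any fixed degree in which every nonconstant monomial up to that degree receives a variable.

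**Key words:** Nonconvex quadratic programming, reformulation-linearization technique, linear programming relaxations, affine invariance.

## 1. Introduction

We are concerned with linear programming bounds for the problem

$$\text{QP}:\quad \text{Minimize } \{cx+x^tQx : Gx\leqslant g\},$$

where $x\in\mathbb{R}^n$, $c$ is a row vector, $Q$ is a symmetric $n\times n$ matrix, $G$ is an $M\times n$ matrix, and $g\in\mathbb{R}^M$. Any bounds on the variables are counted among the rows of $Gx\leqslant g$. The first-level RLT relaxation multiplies the constraints in pairs and replaces each quadratic monomial by a new variable.

Since the monomials depend on the coordinates, one might hope to improve the bound by changing coordinates first. Sherali and Tuncbilek (1995, Proposition 4) showed that no nonsingular affine change can do so, and they identified optimal primal and dual solutions of the transformed relaxation. We regard this as the main theorem of their paper. It is the structural result announced in their introduction, whereas the convergence of their algorithm is quoted from Sherali and Tuncbilek (1992). Their proof expands the transformed linear program and verifies dual feasibility, primal feasibility, complementary slackness, and equality of the objective values in turn.

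The closest later work that we know concerns semidefinite relaxations. Waki, Muramatsu and Kojima (2009) proved that Lasserre's relaxations are invariant under nonsingular affine transformations, using the linear map induced on the vector of monomials. (We cite that paper from memory and have not compared its proof with ours line by line.) Kojima, Kim and Arima (2025, Section 2.4) treat quadratic problems by matrix congruence. Their standard argument adapts to RLT, and it gives the simplest previous proof known to us. Regarding a lifted point as a linear functional on polynomials is also standard; see Laurent (2009). Chan, Lee, Raghavendra and Steurer (2013, Appendix A) move such functionals between Sherali–Adams formulations by substitution. For the polyhedral structure of the RLT relaxation itself, see Qiu and Yıldırım (2023).

The theorem and the map (5) below are due to Sherali and Tuncbilek, and the linear independence of monomials underlies all of the work just mentioned. Our contribution is a proof that uses this independence in place of the calculations. We compare the two relaxations only at points where the linearization is exact, and there they agree by definition.

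Section 2 defines the two relaxations, and Section 3 shows the idea in one variable. Section 4 gives the proof and compares it with the earlier arguments. Section 5 contains supplementary results on which that proof does not depend.

## 2. The First-Level Relaxation (RLT-LP) and Its Transformed Version (RLT-LP′)

Write $f(x)=cx+x^tQx$, and let $h_i(x)=g_i-G_ix$ be the slack in the $i$th constraint. Let $W=(w_{kl})$ be a symmetric $n\times n$ matrix of new variables. For a polynomial $q$ of degree at most two, $[q]_\ell$ denotes the affine function of $(x,W)$ obtained by expanding $q$ and replacing each $x_kx_l$, $k\leqslant l$, by $w_{kl}$. Undoing the replacement gives

$$[q]_\ell(x,xx^t)=q(x)\quad\text{for all }x\in\mathbb{R}^n. \tag{1}$$

The first-level relaxation, whose variables are unrestricted in sign, is

$$\textbf{RLT-LP}:\quad \text{Minimize }\{[f]_\ell(x,W) : [h_ih_j]_\ell(x,W)\geqslant 0,\ 1\leqslant i\leqslant j\leqslant M\}. \tag{2}$$

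Its dual maximizes, over $u\geqslant0$, the function

$$\theta(u)=\inf_{x,W}\Big\{[f]_\ell(x,W)-\sum_{i\leqslant j}u_{ij}[h_ih_j]_\ell(x,W)\Big\}. \tag{3}$$

This is the ordinary linear programming dual. Indeed, the infimum is finite exactly when the coefficient of every variable vanishes. These conditions are the dual equality constraints, and the remaining constant is the dual objective value.

Now let $s=Bx+p$, where $B$ is a nonsingular $n\times n$ matrix and $p\in\mathbb{R}^n$. For each polynomial $q$, let $q'$ be the polynomial that expresses $q$ in the new variables, so that

$$q'(Bx+p)=q(x)\quad\text{for all }x\in\mathbb{R}^n. \tag{4}$$

Then $q'$ has the same degree as $q$, and $(h_ih_j)'=h_i'h_j'$. The transformed quadratic program minimizes $f'(s)$, including its constant term, subject to $h_i'(s)\geqslant0$ for $i=1,\dots,M$. Applying (2) and (3) to this program gives the relaxation **RLT-LP′**, in variables $(s,Y)$ with $Y$ symmetric, and its dual function $\theta'$.

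We write $v[\cdot]$ for an optimal value, with $+\infty$ for an infeasible problem and $-\infty$ for an unbounded one.

## 3. A Motivating Example

Take $f(x)=x^2-x$, $h_1(x)=x$, $h_2(x)=1-x$, and $s=2x-1$. With $w$ standing for $x^2$ and $y$ for $s^2$, the two relaxations have the following rows.

| Row | RLT-LP | RLT-LP′ |
|---|---|---|
| $f$ | $w-x$ | $(y-1)/4$ |
| $h_1^2$ | $w$ | $(1+2s+y)/4$ |
| $h_1h_2$ | $x-w$ | $(1-y)/4$ |
| $h_2^2$ | $1-2x+w$ | $(1-2s+y)/4$ |

The identity $s^2=4x^2-4x+1$ suggests substituting $(s,y)=(2x-1,\,4w-4x+1)$. This turns each entry of the last column into the entry beside it.

We could have predicted this without computing the table. After the substitution, the two entries of a row are affine functions on the $(x,w)$-plane. They agree on the parabola $w=x^2$, where both equal the polynomial that generated the row. Since no line contains a parabola, they agree everywhere. The general proof is the same.

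## 4. Invariance of the First-Level RLT Relaxation

The following statement contains all of Proposition 4 of Sherali and Tuncbilek (1995). It requires neither feasibility nor boundedness of QP.

PROPOSITION 1. *Let $B$ be nonsingular, and define*

$$\Phi(x,W)=\big(Bx+p,\ \ BWB^t+Bxp^t+px^tB^t+pp^t\big). \tag{5}$$

*Then*

(a) $v[\text{RLT-LP}]=v[\text{RLT-LP}']$;

(b) *$(x^*,W^*)$ solves RLT-LP if and only if $\Phi(x^*,W^*)$ solves RLT-LP′;*

(c) *the two linear programs have the same optimal dual solutions.*

*Proof.* The map $\Phi$ is affine, and it sends $(x,xx^t)$ to $(s,ss^t)$, where $s=Bx+p$. It is a bijection because $B$ is nonsingular: solve first for $x$ and then for $W$. Given a polynomial $q$ of degree at most two, consider the affine function

$$\delta(x,W)=[q']_\ell(\Phi(x,W))-[q]_\ell(x,W).$$

By (1) and (4),

$$\delta(x,xx^t)=q'(s)-q(x)=0\quad\text{for all }x\in\mathbb{R}^n.$$

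The coefficients of $1$, $x_k$ and $w_{kl}$ ($k\leqslant l$) in $\delta$ are the coefficients of $1$, $x_k$ and $x_kx_l$ in this identically vanishing polynomial. Hence $\delta=0$.

Taking $q=f$ and $q=h_ih_j$, we see that the bijection $\Phi$ preserves the objective value and the slack in every constraint. This gives (a) and (b). By (3), it also gives $\theta'=\theta$, and hence (c). ∎

REMARK 1. *(Comparison with Earlier Arguments)*: The original proof starts from the Karush–Kuhn–Tucker conditions of RLT-LP. It then uses two matrix identities for dual feasibility, one for the slacks, and one for the objective value. The single equation $\delta=0$ replaces all of these.

The congruence argument, adapted to RLT, introduces the bordered matrices

$$Z=\begin{pmatrix}1&x^t\\ x&W\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\ p&B\end{pmatrix}.$$

It represents each row as $[q]_\ell=\operatorname{tr}(C_qZ)$ with $C_q$ symmetric, and identifies the transformed data as $C_{q'}=T^{-t}C_qT^{-1}$. It then cancels the factors $T$ under the trace, and multiplies out $TZT^t$ to check the corner entry and recover (5).

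That argument is already short, so the saving over it is smaller than the saving over the original proof. Still, the proof above needs no homogenization, no matrix representation of the rows, no formula for the transformed data, and no trace identity. The only product it expands is $(Bx+p)(Bx+p)^t$, which is the formula appearing in the statement.

## 5. Extensions and Companion Results

### 5.1. Higher-Level and Reduced Relaxations

The proof of Proposition 1 did not use the fact that the constraints are products, and the restriction to degree two is just as inessential. Fix $d\geqslant1$, and let $\mu(x)$ be the vector of all monomials of degrees $1,\dots,d$. For a polynomial $q$ of degree at most $d$, let $[q]_\ell(z)$ be obtained by replacing each of these monomials by the corresponding component of an unrestricted vector $z$. Thus $[q]_\ell(\mu(x))=q(x)$.

PROPOSITION 2. *Let $B$ be nonsingular, and let $q_0,\dots,q_r$ have degree at most $d$. Consider the linear program that minimizes $[q_0]_\ell$ subject to $[q_i]_\ell\geqslant0$, $i=1,\dots,r$, and the one formed in the same way from $q_0',\dots,q_r'$. There is an affine bijection between their variable spaces that preserves the objective value and every slack. Consequently, the programs have equal values, corresponding optimal solutions, and the same optimal dual solutions.*

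*Proof.* An affine function that vanishes at every point $\mu(x)$ is zero, because its coefficients are those of an identically vanishing polynomial. Linearizing each component of $\mu(Bx+p)$ gives an affine map $\Phi_d$ with $\Phi_d(\mu(x))=\mu(Bx+p)$. Construct $\Psi_d$ in the same way from the inverse change of variables.

Both $\Psi_d\circ\Phi_d$ and $\Phi_d\circ\Psi_d$ are affine and fix every point in the image of $\mu$, so both are the identity. Likewise, $[q_i']_\ell\circ\Phi_d$ and $[q_i]_\ell$ agree on that image by (4), so they agree everywhere. The primal assertions follow, and the two dual functions, defined as in (3), coincide. ∎

This covers products of up to $d$ constraint-factors, any selection of those products, and the inclusion of the original constraints, provided that the same selection is made in both coordinate systems. It is the linear programming counterpart of the theorem of Waki, Muramatsu and Kojima (2009).

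### 5.2. Implied and Binding Constraints

Propositions 1–3 of Sherali and Tuncbilek (1995) concern redundant and binding constraints. For a nonempty feasible region, they can be proved together. The idea of combining constraints with dual multipliers is theirs, and we only condense it.

Let $X=\{x:Gx\leqslant g\}$, and let $K$ be the cone of nonnegative linear combinations of $h_1,\dots,h_M$. In this subsection only, we use the linear programming duality theorem, in the following form: *if an affine function $a$ is bounded below on $X\neq\emptyset$, with infimum $\alpha$, then $a-\alpha\in K$.*

PROPOSITION 3. *Let $X$ be nonempty, let $(\bar x,\bar W)$ be feasible to RLT-LP, and write $\langle q\rangle=[q]_\ell(\bar x,\bar W)$.*

(a) *If some $x_k$ is bounded and nonconstant on $X$, then $\langle ab\rangle\geqslant0$ for all affine functions $a$ and $b$ that are nonnegative on $X$.*

(b) *If $X$ is bounded and $h_i(\bar x)=0$, then $\langle ah_i\rangle=0$ for every affine function $a$.*

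*Proof.* Since $\langle\cdot\rangle$ is linear, feasibility gives $\langle ab\rangle\geqslant0$ for all $a,b\in K$.

For (a), let $L<U$ be the extreme values of $x_k$ on $X$. Then $K$ contains $x_k-L$ and $U-x_k$. It therefore contains their sum, and so every nonnegative constant. If an affine function $a$ has infimum $\alpha\geqslant0$ on $X$, it follows that $a=(a-\alpha)+\alpha\in K$. The same holds for $b$.

For (b), let $\alpha$ and $\beta$ be the minimum and maximum of $a$ on $X$. Since $\langle h_i\rangle=0$, we have

$$0\leqslant\langle(a-\alpha)h_i\rangle=\langle ah_i\rangle=-\langle(\beta-a)h_i\rangle\leqslant0.\qquad ∎$$

Taking $a=h_i$ and $b=1$ in (a) shows that $\bar x\in X$, which is their Proposition 1. Applying (a) to a subsystem that already defines $X$ shows that products involving implied constraints are redundant, which is their Proposition 2. Taking $a=x_k$ or $a=h_j$ in (b) gives their Proposition 3.

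## 6. Conclusions

Each row of an RLT relaxation is determined by its values at the points where the linearization is exact. A nonsingular affine change of variables matches these points and preserves those values. The original and transformed relaxations are therefore the same linear program, row for row, written in two coordinate systems. Equality of the bounds, the formula for the primal solutions, and preservation of the dual solutions all follow from this one fact.
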